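\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\bX}{\mathbf{X}}
\title{Limits of external summary data for case-control logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A case-control sample determines the slope of a logistic model, but not the intercept or the marginal case proportion. Both become identifiable once an external study reports summary statistics of the covariates. We ask whether any summary prepared without knowledge of the slope can replace the individual-level data. With $N$ external subjects and a number $p$ of covariates that grows as a power of $N$, we show that it cannot unless it is almost as long as the data set. For rare diseases there is a sharp transition at prevalence $N^{-1/2}$. Above it, the $p$ sample means give a consistent estimator. Below it, when $p\geqslant N^{1/2}$, a subsample of raw records is essentially the shortest summary that does so, and no differentially private summary succeeds. For a fixed prevalence we find the exact local minimax variance. The sample moments up to order $k$ are optimal among all summaries of $o(p^{k+1})$ bits, until that budget approaches the size of the data, and they are strictly less efficient than the individual-level data. The lower bounds hold around every standardized Lipschitz image of a normal distribution. They are attained around the normal distribution, and around the others when the analyst knows the direction of the slope.
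\end{abstract}

\noindent{\em MSC:} 62D05 \ 62J12 \ 62C20\\
\noindent{\em Some key words}: Case-control sampling; Data integration; Differential privacy; Minimax lower bound; Rare disease; Summary statistics.

\section{Introduction}\label{intro}

When one category of a binary response is uncommon, a random sample of affordable size contains few subjects from it. The case-control design avoids this by sampling the two categories separately. Under the logistic model the slope can then be estimated as though the sample were prospective, but the intercept and the marginal case proportion are lost (Prentice \& Pyke, 1979). These are the quantities that turn odds ratios into absolute risks.

They can be recovered from an external study that records only the covariates. Quan et al.\ (2024) obtained efficient estimators when the external records are available. Shi et al.\ (2024) showed that the external average of a known function $h(X)$ is enough for identification. They used the empirical likelihood approach to summary data developed by Qin (2000), Chatterjee et al.\ (2016) and Zhang et al.\ (2020), and proved that adding components to $h$ never increases the asymptotic variance. In other designs, W.\ Hu et al.\ (2022) derived the efficiency bound for a given summary, and Huang et al.\ (2026) compared several common types of summary.

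These results take the form of the summary as given, and those for case-control data keep the prevalence and the dimension fixed. They leave open whether a well-chosen summary can be as good as the records, as it is in the meta-analysis setting of Lin \& Zeng (2010). A census or biobank must publish before it knows which diseases will be studied, so it cannot tailor its summary to the slope. It is also unclear what happens for rare diseases, which are the reason for case-control sampling in the first place.

In this paper we optimize over all summaries, including nonlinear and randomized ones, of $N$ external records with $p$ covariates. The case-control sample has size of order $N$. The first result concerns a disease with small prevalence $\pi$ and risk function $r(X)$. If $\pi\gg N^{-1/2}$, the sample means estimate $\pi$ with vanishing relative error. If $\pi\ll N^{-1/2}$, the records may still do so, but for $p\geqslant N^{1/2}$ the shortest summary that does has about $p/\E\, r(X)^2$ bits. This is the length of $1/\E\, r(X)^2\geqslant1/\pi$ complete records. The second result gives the exact minimax variance at a fixed prevalence. As the length of the summary grows, this variance falls in steps, one at each power of $p$, and on each step the ordinary sample moments are optimal.

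Communication lower bounds in statistics mostly split the sample among machines or read it as a stream (Braverman et al., 2016). The closest ones concern a hidden non-Gaussian direction (Dudeja \& Hsu, 2024; Pensia et al., 2026). Here one party sees the whole sample, the other may know the direction, and the background distribution need not be normal. Compressing data before the query is known has been studied for worst-case data or distributions (Liberty et al., 2016; L.\ Hu et al., 2026), and Liberty et al.\ found subsampling optimal for itemset frequencies. We borrow the device of matching moments along a hidden direction from Diakonikolas et al.\ (2017). Steps at powers of the dimension are familiar from kernel regression (Ghorbani et al., 2021), where the restriction is to a linear space of functions rather than to a number of bits.

Section \ref{method} sets up the problem and describes the estimators. Section \ref{thresu} states the results, Section \ref{numer} evaluates them in examples, and Section \ref{conclu} discusses their scope. The proofs are in the Appendix.

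\section{Method}\label{method}

\subsection{Notation and set-up}

Let $Y\in\{0,1\}$ be the response and let $X\in\mathbb R^p$ have distribution $F$. Assume that
\[
\Prob(Y=1\mid X=x)=\Lambda(\alpha+\beta^\top x),\qquad \Lambda(t)=e^t/(1+e^t).
\]
We call $(\alpha,\beta,F)$ a population. Write $F_y$ for the distribution of $X$ given $Y=y$, and put
\[
\pi=\Prob(Y=1),\qquad \gamma=\log\{(1-\pi)/\pi\},\qquad u=\beta/\|\beta\|,\qquad Z_u=u^\top X .
\]
The internal data are $n_1$ draws from $F_1$ and $n_0$ draws from $F_0$. The external data $\bX=(X_1,\ldots,X_N)$ are $N$ draws from $F$. All draws are independent.

A \emph{summary} $S$ is any measurable, possibly randomized, function of $\bX$. The analyst sees $S$ and the internal data. We study classes of populations in which $F$ is unknown but lies near a reference distribution $G$. The rule that produces $S$ may depend on the class, but not on the member of the class, and in particular not on $u$.

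One real number can encode a whole data set, so summaries must be measured by their information content. The \emph{size} $\I(S)$ is the mutual information between $S$ and $\bX$ when $F=G$. A summary of $B$ bits has size at most $B$, even when the two studies share random numbers. A \emph{rounded} number is truncated to $[-N,N]$ and recorded to a sufficiently high fixed power of $1/N$, so it takes $O(\log N)$ bits.

Privacy also limits the size. Call $S$ \emph{$\varepsilon$-private} if it satisfies zero-concentrated differential privacy (Bun \& Steinke, 2016): for each $q>1$, changing one record changes the law of $S$ by at most $\varepsilon q$ in R\'enyi divergence of order $q$. Pure differential privacy implies this property. The Kullback--Leibler divergence is then at most $\varepsilon$, and independence of the records gives
\begin{equation}\label{priv}
\I(S)\leqslant\sum_{i=1}^N I(S;X_i\mid X_j,\ j\neq i)\leqslant\varepsilon N .
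\end{equation}

\subsection{Identifiability issue}

Since $dF_1/dF_0=\exp(\alpha+\gamma+\beta^\top x)$, the internal data identify $\beta$ and $\alpha+\gamma$. The missing parameter is $\gamma$. Given a population, define another one with the same slope by
\begin{equation}\label{twin}
\alpha'=\alpha+\log(3/2),\qquad dF'(x)=\frac{1+\Lambda(\alpha+\beta^\top x)/2}{1+\pi/2}\,dF(x).
\end{equation}
It has the same $F_0$ and $F_1$, while $\gamma'=\gamma-\log(3/2)$. Only the external study can tell the two apart. They differ through a function of $u^\top x$, so a useful summary must retain this difference for almost every direction $u$.

\subsection{Estimation}\label{est}

For a rare disease we use the identity $F=\pi F_1+(1-\pi)F_0$. Let $\bar h$, $\bar h_1$ and $\bar h_0$ be the external, case and control averages of a function $h$. As in Rogan \& Gladen (1978), put
\begin{equation}\label{ratio}
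\hat\pi=(\bar h-\bar h_0)/(\bar h_1-\bar h_0).
\end{equation}
The analyst will take $h$ to be a linear function or the indicator of a half-space.

For a fixed prevalence the relevant quantities come from a problem with a single covariate $Z\sim N(0,1)$. Fix $\alpha_0\in\mathbb R$ and $\delta>0$. Put $r(z)=\Lambda(\alpha_0+\delta z)$, $r_1=r$, $r_0=1-r$ and $\pi_y=\E r_y(Z)$. Let $\E_y$ and $\Var_y$ denote moments given $Y=y$. A local perturbation of the intercept, the slope and the covariate density is a triple $t=(t_1,t_2,\psi)$ with $\E\psi(Z)=0$ and $\|\psi\|^2=\E\psi(Z)^2<\infty$. Up to a constant, its score in group $y$ is
\[
l_y(t)=\psi(z)+\{y-r(z)\}(t_1+t_2z).
\]
Let $\Pi_k$ be the orthogonal projection onto the Hermite polynomials of degrees $1,\ldots,k$, where $1\leqslant k\leqslant\infty$. Let $\theta$ be either $\alpha$ or $\gamma$. Its derivative along $t$ is
\[
\dot\alpha(t)=t_1,\qquad \dot\gamma(t)=-\E\{r\psi+r(1-r)(t_1+t_2Z)\}/(\pi_0\pi_1).
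\]
With $c_y=\lim n_y/N$, define
\begin{equation}\label{Sigma}
Q_k(t)=\sum_{y=0}^1c_y\Var_y\,l_y(t)+\|\Pi_k\psi\|^2,\qquad \Sigma_k=\sup_{t\neq0}\frac{\dot\theta(t)^2}{Q_k(t)} .
\end{equation}
Thus $\Sigma_k$ is the information bound for one normal covariate and $h(z)=(z,\ldots,z^k)$.

The Appendix shows that there is a unique $t^\ast=(t_1^\ast,t_2^\ast,\psi^\ast)$ for which the bilinear form of $Q_k$ satisfies $Q_k(t^\ast,t)=\dot\theta(t)$ for all $t$. Put $\chi_y=c_y\{l_y(t^\ast)-\E_yl_y(t^\ast)\}$ and $\chi=\Pi_k\psi^\ast$. Let $\bar\chi_y$ and $\bar\chi$ be the averages of $\chi_y(Z_u)$ in group $y$ and of $\chi(Z_u)$ in the external data. Our estimator is
\begin{equation}\label{onestep}
\hat\theta=\theta_u+\sum_{y=0}^1\{\bar\chi_y-\E_y\chi_y(Z_u)\}+\{\bar\chi-\E\chi(Z_u)\},
\end{equation}
where the value $\theta_u$ of $\theta$ and the expectations refer to the population $(\alpha_0,\delta u,G)$. For finite $k$ and any $u$, the term $\bar\chi$ can be computed from the mixed sample moments of order at most $k$. The modification for unknown $u$ is given in Appendix \ref{a3}.

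\section{Theoretical results}\label{thresu}

Limits are taken as $N\to\infty$, and $p$, $G$ and $U$ below depend on $N$. Let $\nu$ be the uniform distribution on the unit sphere of $\mathbb R^p$.

\medskip
\noindent{\it Condition 1}. \ $n_y/N\to c_y\in(0,\infty)$ for $y=0,1$, and $p=N^{a+o(1)}$ with $0<a<1$.

\noindent{\it Condition 2}. \ $G$ has mean zero and identity covariance matrix. It is the image of a standard normal distribution under an $L$-Lipschitz map, with $L$ fixed.

\noindent{\it Condition 3}. \ The set $U$ of possible directions satisfies $\liminf\nu(U)>0$ and
\[
\sup_{u\in U}\ \sup_{|\lambda|\leqslant\log N}\big|\log\E_G\exp(\lambda Z_u)-\lambda^2/2\big|\to0 .
\]

\noindent{\it Condition 4}. \ Either $G$ is standard normal, or the analyst is told $u$.
\medskip

Condition 2 covers independent uniform covariates and standardized, uniformly strongly log-concave distributions (Caffarelli, 2000). Condition 3 places no further restriction on $G$, because Lemma \ref{typical} provides such a set with $\nu(U)\to1$. For normal $G$, the set $U$ may be the whole sphere. Condition 4 is used only to construct estimators. All lower bounds hold even if the analyst is told $u$.

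We begin with rare diseases. Fix $A,D>0$, put $\alpha_N=-A\log N$ and $\delta_N=D\sqrt{\log N}$, and let
\[
\Omega=\{(\alpha,\delta_Nu,F):\ |\alpha-\alpha_N|\leqslant1,\ u\in U,\ 1/2\leqslant dF/dG\leqslant2\}.
\]
With $z_j=\min(jD,A/D)$, define
\[
b=z_1^2/2+A-Dz_1,\qquad v=z_2^2/2+2(A-Dz_2).
\]
As shown in Appendix \ref{a2}, throughout $\Omega$ we have
\begin{equation}\label{bv}
\pi=N^{-b+o(1)},\qquad \E_F\,\Lambda(\alpha+\beta^\top X)^2=N^{-v+o(1)} .
\end{equation}
So $b$ measures rarity, and for given $b$ a smaller $v$ means more predictive covariates. The possible pairs are exactly those with $0<b\leqslant v<2b$. Indeed, $b$ and $v$ are homogeneous in $(A,D^2)$, and $v/b$ moves continuously from $1$ towards $2$ as $A/D^2$ grows. An estimator is \emph{consistent} if $\hat\gamma-\gamma\to0$ in probability uniformly over $\Omega$, which is the same as $\hat\pi/\pi\to1$.

\begin{thm}\label{thm1}
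Suppose that Conditions 1 to 4 hold, and fix $\eta>0$.
\begin{enumerate}
\item[(i)] If $b<1/2$, the $p$ rounded sample means give a consistent estimator.
\item[(ii)] If $v+\eta<1$, the first $\lceil N^{v+\eta}\rceil$ rounded records give a consistent estimator. They take $N^{a+v+\eta+o(1)}$ bits.
\item[(iii)] If $b>1/2$ and $1-a<v\leqslant1$, then for every summary of size at most $N^{a+v-\eta}$ and every estimator,
\begin{equation}\label{fail}
\liminf_{N\to\infty}\ \sup_\Omega\ \Prob(|\hat\gamma-\gamma|>1/5)\geqslant1/2 .
\end{equation}
\item[(iv)] If $v>1$, then \eqref{fail} holds even with the individual-level data.
\end{enumerate}
Parts (iii) and (iv) also hold for $\alpha$, and they remain true if the analyst knows $F_0$ and $F_1$.
\end{thm}

\noindent When $a\geqslant1/2$, the requirement $v>1-a$ follows from $b>1/2$, and the theorem settles every case off the boundaries $b=1/2$ and $v=1$. As the prevalence falls through $N^{-1/2}$, the necessary number of bits jumps from at most $pN^{o(1)}$ to at least $pN^{1/2}$. The curve $v=1$ is the detection boundary for sparse normal mixtures (Ingster, 1997; Donoho \& Jin, 2004). The main content of the theorem is part (iii).

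We next keep the prevalence fixed. Let $\Omega(R)$ consist of the populations with $u\in U$ for which $|\alpha-\alpha_0|$, $\big|\|\beta\|-\delta\big|$ and $\sup|dF/dG-1|$ are all at most $R/\sqrt N$. We say that a class $\mathcal S$ of summaries has \emph{minimax variance} $\Sigma$ if the lower and upper limits in $N$ of
\[
\inf_{S\in\mathcal S}\ \inf_{\hat\theta}\ \sup_{\Omega(R)}\ \E\min\{N(\hat\theta-\theta)^2,R\}
\]
both tend to $\Sigma$ as $R\to\infty$.

\begin{thm}\label{thm2}
Suppose that Conditions 1 to 4 hold, and let $\theta$ be $\alpha$ or $\gamma$.
\begin{enumerate}
\item[(i)] Fix an integer $k\geqslant1$, and let $B=B_N$ satisfy
\[
p^k\log N=o(B),\qquad B=o\big(\min\{p^{k+1},\,Np/\log N\}\big).
\]
The class of all summaries of size at most $B$ has minimax variance $\Sigma_k$. It is attained by the rounded sample moments of order at most $k$.
\item[(ii)] The individual-level data have minimax variance $\Sigma_\infty$, and $\Sigma_\infty<\Sigma_k$ for every finite $k$.
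\end{enumerate}
\end{thm}

\noindent For $k=1$, the theorem says that no summary of $o(p^2)$ bits improves on the sample means, which are the summary used in the numerical work of Shi et al.\ (2024). The two theorems together answer the question in Section \ref{intro}, for every $a\in(0,1)$.

\begin{cor}\label{cor1}
Suppose that Conditions 1 to 4 hold. Fix $\eta>0$ and consider the summaries of size at most $(Np)^{1-\eta}$. For each $b\in(1/2,1)$ there is a class $\Omega$ with prevalence $N^{-b+o(1)}$ on which the individual-level data give a consistent estimator and none of these summaries does. At a fixed prevalence, their local minimax risk is asymptotically at least $\Sigma_{\lceil1/a\rceil}>\Sigma_\infty$.
\end{cor}

Summaries are often released in order to protect the subjects. The same theorems determine what this protection costs.

\begin{cor}\label{cor2}
Suppose that Conditions 1 to 4 hold, and fix $\varepsilon>0$. If $a\geqslant1/2$, consistent estimation on $\Omega$ from an $\varepsilon$-private summary is possible when $b<1/2$ and impossible when $b>1/2$. If $1/(k+1)<a<1/k$, then at a fixed prevalence the class of $\varepsilon$-private summaries has minimax variance $\Sigma_k$.
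\end{cor}

\section{Numerical results}\label{numer}

The numbers in this section are evaluations of the formulas above, not simulations. Table \ref{tab1} illustrates Theorem \ref{thm1} for $p=N^{1/2}$, where the rounded data set has about $N^{1.5}$ bits.

\begin{table}[ht]
\centering
\caption{Bits needed for consistency, up to a factor $N^{o(1)}$}\label{tab1}
\medskip
\begin{tabular}{ccccc}
\toprule
$A$&$D^2$&$b$&$v$&Shortest adequate summary\\ \midrule
0.80&0.8&0.4&0.4&at most $N^{0.5}$\\
1.20&1.2&0.6&0.6&$N^{1.1}$\\
0.80&0.4&0.6&0.8&$N^{1.3}$\\
0.65&0.1&0.6&1.1&none exists\\
\bottomrule
\end{tabular}
\end{table}

The loss in Theorem \ref{thm2} has a closed form when the external study is the limiting source of information and the disease is uncommon. Letting $c_0,c_1\to\infty$ and then $\alpha_0\to-\infty$ gives
\begin{equation}\label{poisson}
\frac{\Sigma_\infty}{\Sigma_k}\to\frac{\sum_{j=1}^k\delta^{2j}/j!}{\exp(\delta^2)-1}.
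\end{equation}
Here $\delta$ is the log odds ratio per standard deviation of the risk score. Table \ref{tab2} shows that summaries lose little for weak predictors, and most of the information for strong ones.

\begin{table}[ht]
\centering
\caption{Limiting efficiency \eqref{poisson} of the best summary on step $k$}\label{tab2}
\medskip
\begin{tabular}{ccccc}
\toprule
&$\delta=0.5$&$\delta=1$&$\delta=1.5$&$\delta=2$\\ \midrule
$k=1$&0.880&0.582&0.265&0.075\\
$k=2$&0.990&0.873&0.563&0.224\\
$k=3$&0.999&0.970&0.787&0.423\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{conclu}

A summary identifies the intercept of a case-control logistic model, but with many covariates it is no substitute for the records. In the ranges covered here, the external study can do no better than publish low-order moments or, for a sufficiently rare disease, release raw records. The whole loss comes from publishing before the slope is known. Once a direction is chosen, \eqref{ratio} and \eqref{onestep} use the external data through a single average. A data holder who answers one query from the analyst therefore avoids the loss.

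Some questions remain. We have not determined the shortest summary when $b>1/2$ and $v\leqslant1-a$, a case that arises only for $a<1/2$. Our estimators serve to show that the bounds are sharp. They use the constants that define the class, and for non-normal $G$ they use $u$. Condition 2 excludes discrete covariates, and Condition 3 excludes slopes that are known to be sparse, for which shorter summaries may suffice.

\appendix
\section{Appendix}

\subsection{Preliminary lemmas}\label{a1}

Expectations over $X$ without a subscript are taken under $G$, and limits are uniform in $u\in U$. Constants $C$ do not depend on $N$. A quantity is \emph{negligible} if it is $O(N^{-m})$ for every $m$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$.

Condition 2 carries the normal Poincar\'e and concentration inequalities over to $G$:
\begin{equation}\label{conc}
\Var f(X)\leqslant L^2\E\|\nabla f(X)\|^2,\qquad \E e^{f(X)-\E f(X)}\leqslant e^{L^2\mathrm{Lip}(f)^2/2}.
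\end{equation}
In particular, $\|X\|-\sqrt p$ has sub-Gaussian tails. For a unit vector $e$ we have $\int(u^\top e)^{2j}d\nu=(2j-1)!!/\prod_{i=0}^{j-1}(p+2i)$, and hence
\begin{equation}\label{sphere}
\int e^{u^\top x}d\nu\leqslant e^{\|x\|^2/(2p)},\qquad \nu(|u^\top e|>t)\leqslant2e^{-pt^2/2}.
\end{equation}
Condition 3 implies that $\E f(Z_u)\to\E f(Z)$ for every continuous $f$ of polynomial growth. The first lemma is a version of the fact that most projections are nearly normal (Diaconis \& Freedman, 1984).

\begin{lem}\label{typical}
Under Conditions 1 and 2, Condition 3 holds for some $U$ with $\nu(U)\to1$.
\end{lem}

\begin{proof}
The function $K(x)=\log\E e^{x^\top X}$ is convex and lies between $0$ and $L^2\|x\|^2/2$. It is therefore $(C\log N)$-Lipschitz on the ball of radius $\log N$. Let $|\lambda|\leqslant\log N$. By L\'evy's inequality, $K(\lambda u)$ is sub-Gaussian under $\nu$ with variance parameter $C\log^4N/p$. Its mean is thus $\log\E\int e^{\lambda u^\top X}d\nu+o(1)$.

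By \eqref{conc} and the Cauchy--Schwarz inequality, the event $|\|X\|-\sqrt p|>\log^2N$ contributes $o(1)$ to this expectation. Outside it, the terms $j\leqslant p^{1/3}$ of the power series match the upper bound in \eqref{sphere}, so the inner integral is $\exp\{\lambda^2/2+o(1)\}$. A union bound over a grid of values of $\lambda$ with mesh $\log^{-2}N$ finishes the proof.
\end{proof}

The next lemma bounds the bias caused by choosing a function after seeing $S$, in the manner of Xu \& Raginsky (2017). It needs a gradient bound only in mean square, which is essential below. The proof is a semigroup argument of the kind used by Otto \& Villani (2000). Let $\bX'$ be a copy of $\bX$ that is independent of $S$.

\begin{lem}\label{info}
Let $\Psi_s$ be a measurable, uniformly bounded family of continuously differentiable functions on $\mathbb R^{Np}$. Suppose that $\|\nabla\Psi_s\|\leqslant\Gamma$ for all $s$, where $\Gamma$ is a bounded function. Then
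\[
|\E\Psi_S(\bX)-\E\Psi_S(\bX')|\leqslant L\{2\,\I(S)\,\E\Gamma(\bX)^2\}^{1/2}.
\]
\end{lem}

\begin{proof}
After composing with the Lipschitz map, which does not change $\I(S)$, we may assume that $\bX$ is standard normal and $L=1$. The gradient bound then holds almost everywhere. By the Arzel\`a--Ascoli theorem, the family is approximated on any ball by finitely many of its members. Passing to a function of $S$ cannot increase $\I(S)$, so we may also assume that $S$ takes finitely many values.

Let $q_s$ be the density of $\bX$ given $S=s$ with respect to the normal law, and let $P_t$ be the Ornstein--Uhlenbeck semigroup. Differentiating $\E(P_t\Psi_sP_tq_s)$ and $\E(P_tq_s\log P_tq_s)$ in $t$ gives
\begin{align*}
\E\Psi_S(\bX)-\E\Psi_S(\bX')&=2\int_0^\infty\sum_s\Prob(S=s)\,\E\langle\nabla P_t\Psi_s,\nabla P_tq_s\rangle\,dt,\\
\I(S)&=\int_0^\infty\sum_s\Prob(S=s)\,\E\frac{\|\nabla P_tq_s\|^2}{P_tq_s}\,dt .
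\end{align*}
We have $\|\nabla P_t\Psi_s\|\leqslant e^{-t}P_t\Gamma$ and $\sum_s\Prob(S=s)P_tq_s=1$. The Cauchy--Schwarz inequality bounds the first expression by $2\{\I(S)\int_0^\infty e^{-2t}\E(P_t\Gamma)^2dt\}^{1/2}$, and $\E(P_t\Gamma)^2\leqslant\E\Gamma^2$.
\end{proof}

The last lemma replaces the orthogonality of Hermite polynomials, which is not available for general $G$.

\begin{lem}\label{match}
Fix $k$ and let $N$ be large. For every bounded smooth $h:\mathbb R\to\mathbb R$ with bounded derivatives and every $u\in U$, there is a smooth $h_u$ with $\E h_u^{(j)}(Z_u)=0$ for $0\leqslant j\leqslant k$ and
\[
\max_{j\leqslant k+1}\ \sup|h_u^{(j)}-h^{(j)}|\leqslant C\max_{j\leqslant k}|\E h^{(j)}(Z_u)|,
\]
where $C$ does not depend on $h$. The kernels
\[
\kappa_j(u,u')=(u^\top u')^j\,\E\{h_u^{(j)}(Z_u)h_{u'}^{(j)}(Z_{u'})\}
\]
satisfy $0\preceq\kappa_j\preceq L^2\kappa_{j+1}$ for $0\leqslant j\leqslant k$, in the positive semidefinite order.
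\end{lem}

\begin{proof}
The functionals $f\mapsto\E f^{(j)}(Z)$ are inner products with distinct Hermite polynomials. Hence there are smooth, compactly supported $f_0,\ldots,f_k$ with $\E f_l^{(j)}(Z)=1\{j=l\}$ for $j,l\leqslant k$. The matrix with entries $\E f_l^{(j)}(Z_u)$ tends to the identity, so we obtain $h_u$ by subtracting a linear combination of the $f_l$ from $h$.

For a finite signed measure $\mu$ on $U$, put $f(x)=\int h_u(u^\top x)d\mu(u)$. Then $\E\|\nabla^jf\|_F^2=\iint\kappa_j\,d\mu\,d\mu$. For $j\leqslant k$ every entry of the tensor $\nabla^jf$ has mean zero. Apply the Poincar\'e inequality to each entry and sum.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{a2}

In this subsection $r(z)=\Lambda(\alpha_N+\delta_Nz)$. By Condition 3 and the G\"artner--Ellis theorem, $Z_u/\sqrt{\log N}$ obeys a large deviation principle with speed $\log N$ and rate $z^2/2$, along any sequence in $U$. The value $r(z\sqrt{\log N})$ is within a factor of $2$ of $N^{-(A-Dz)_+}$, and $z_j$ is the unique minimizer of $z^2/2+j(A-Dz)_+$. On $\Omega$ the risk function is within a constant factor of $r(Z_u)$. Varadhan's lemma now gives \eqref{bv}. It also shows that $Z_u/\sqrt{\log N}\to z_1$ in probability under $F_1$.

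\medskip
\noindent{\it Proof of parts (i) and (ii):} \ We have $dF_0/dG\leqslant3$ and $dF_1/dG\leqslant N^C$. By \eqref{conc}, every unit vector $e$ satisfies $\E_0(e^\top X)^2\leqslant3$ and $\E_1(e^\top X)^2\leqslant C\log N$. Consequently $\E_1Z_u=\{z_1+o(1)\}\sqrt{\log N}$.

If $u$ is known, put $\hat u=u$. If $G$ is normal, let $\hat u$ be the normalized mean of half of the cases, and use the other half in \eqref{ratio}. For $e\perp u$, independence of $e^\top X$ and $Z_u$ under $G$ gives $\E_1|e^\top X|\leqslant C$. The sampling error of the mean has squared norm $O_p(p\log N/N)$. Hence $\|\hat u-u\|=o_p(1)$, and we argue conditionally on $\hat u$.

Put $\Delta=\E_1h-\E_0h$. If $\bar h$ is based on $m\leqslant N$ records, Chebyshev's inequality shows that \eqref{ratio} is consistent when
\begin{equation}\label{cheb}
\E h^2=o(m\pi^2\Delta^2),\qquad \E_1h^2=o(N\Delta^2).
\end{equation}
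For (i), take $h(x)=\hat u^\top x$ and $m=N$. Then $\Delta\sim z_1\sqrt{\log N}$, and \eqref{cheb} holds because $N\pi^2\to\infty$.

For (ii), let $h$ be the indicator of $H=\{x:\hat u^\top[x]>z_2\sqrt{\log N}\}$, where $[x]$ is the rounded record. By \eqref{conc}, for each fixed $\epsilon>0$ the set $H$ lies between the two sets $\{Z_u>(z_2\pm\epsilon)\sqrt{\log N}\}$, up to negligible probability. With $q=N^{-z_2^2/2}$ and $t=N^{-(A-Dz_2)}$, it follows that
\[
G(H)\leqslant qN^{o(1)},\qquad \pi F_1(H)\geqslant tqN^{-o(1)},\qquad t^2q=N^{-v}.
\]
Since $t\geqslant N^{-v/2}$ and $v<2b$, we have $F_0(H)=o\{F_1(H)\}$, so $\Delta\sim F_1(H)$. Therefore $m\pi^2\Delta^2/G(H)\geqslant N^{\eta-o(1)}$ and $N\Delta\geqslant N^{1-v-o(1)}$, which proves \eqref{cheb}.\qed

\medskip
\noindent{\it Proof of parts (iii) and (iv):} \ Compare the population $(\alpha_N,\delta_Nu,G)$ with the one obtained from it by \eqref{twin}, whose covariate law we call $G_u'$. Both lie in $\Omega$, and they share $u$, $F_0$ and $F_1$. Their values of $\gamma$, and of $\alpha$, differ by $\log(3/2)>2/5$. It is therefore enough to find $u\in U$ for which the laws of $S$ under $G$ and $G_u'$ have total variation distance $o(1)$. The $\chi^2$-divergence of $G_u'$ from $G$ is at most $N^{-v+o(1)}$, and this proves (iv). We prove (iii) in four steps.

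\emph{Step 1: removing the low-order part.} Fix $\vartheta\in(1-v,a)$ and an integer $k$ with $(a-\vartheta)k>42$. Put $m=N^\vartheta$. Apply Lemma \ref{match} to $h=r/2$, and write $w_u$ for $h_u$. Since $|r^{(j)}|\leqslant C\delta_N^jr$, we have
\begin{equation}\label{w}
\sup|w_u-r/2|\leqslant N^{-b+o(1)},\qquad |w_u^{(j)}|\leqslant N^{o(1)}(r+N^{-b})\quad(j\leqslant k+1).
\end{equation}
Thus $dG_u=\{1+w_u(u^\top x)\}dG$ defines a probability distribution, whose $\chi^2$-divergence from $G_u'$ is at most $N^{-2b+o(1)}$. Because $b>1/2$, samples of size $N$ from $G_u$ and $G_u'$ have total variation distance $o(1)$. We may therefore replace $G_u'$ by $G_u$.

\emph{Step 2: different directions are nearly uncorrelated.} Fix $u\in U$, $j\in\{0,1\}$ and a sign. Let $E=\{u'\in U:\pm\kappa_j(u,u')>N^{-10}\}$. Suppose that $\nu(E)\geqslant e^{-m}$, and let $\mu$ be $\nu$ conditioned on $E$. By \eqref{sphere}, $\mu\{u':(e^\top u')^2>4m/p\}\leqslant2e^{-m}$ for every unit vector $e$. The Cauchy--Schwarz inequality for $\kappa_j$, Lemma \ref{match} and \eqref{w} give
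\begin{align*}
N^{-20}\leqslant\kappa_j(u,u)\iint\kappa_j\,d\mu\,d\mu
&\leqslant N^{o(1)}\iint\kappa_{k+1}\,d\mu\,d\mu\\
&\leqslant N^{o(1)}\{(4m/p)^{(k+1)/2}+2e^{-m}\}\leqslant N^{-21+o(1)} .
\end{align*}
This is a contradiction for large $N$. Let $\nu_U$ be $\nu$ conditioned on $U$. We have shown that $|\kappa_0|,|\kappa_1|\leqslant N^{-10}$ outside a set of pairs of $\nu_U\otimes\nu_U$-measure at most $Ce^{-m}$. For all pairs, \eqref{w} gives $|\kappa_0|,|\kappa_1|\leqslant N^{-v+o(1)}$, and hence $(1+|\kappa_0|)^N\leqslant e^{m/2}$. It follows that for $0\leqslant l\leqslant N$,
\begin{equation}\label{pairs}
\iint|(1+\kappa_0)^l-1|\,d\nu_Ud\nu_U\leqslant CN^{-9},\qquad
\iint\kappa_1^2(1+\kappa_0)^l\,d\nu_Ud\nu_U\leqslant CN^{-20}.
\end{equation}

\emph{Step 3: reduction to a matrix norm.} Let $\ell_u(\bX)=\prod_i\{1+w_u(u^\top X_i)\}$ be the likelihood ratio of $G_u$ to $G$. Let $g(u,s)$ be the indicator that $\E(\ell_u\mid S=s)>1$, and put $\Psi_s=\int g(u,s)\ell_u\,d\nu_U$. Write $d(u)$ for the total variation distance between the laws of $S$ under $G_u$ and $G$. Then
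\[
\int d(u)\,d\nu_U=\E\Psi_S(\bX)-\E\Psi_S(\bX').
\]
By the Cauchy--Schwarz inequality, $\|\nabla\Psi_s\|^2\leqslant\bar\ell\,\|M\|$ for every $s$, where
\[
\bar\ell=\int\ell_u\,d\nu_U,\qquad M=\int\frac{\nabla\ell_u\nabla\ell_u^\top}{\ell_u}\,d\nu_U .
\]
Moreover $\E\bar\ell^{\,2}=\iint(1+\kappa_0)^Nd\nu_Ud\nu_U\leqslant2$ by \eqref{pairs}. Lemma \ref{info} yields
\begin{equation}\label{tv}
\int d(u)\,d\nu_U\leqslant C\,\I(S)^{1/2}\,(\E\|M\|^2)^{1/4}.
\end{equation}

\emph{Step 4: bounding the norm.} Divide $M$ into $p\times p$ blocks $M_{ij}$, one for each pair of records, and define
\[
M^0(x)=\int\frac{w_u'(u^\top x)^2}{1+w_u(u^\top x)}\,uu^\top d\nu_U .
\]
Independence of the records gives, for $i\neq j$,
\begin{align*}
\E\|M_{ij}\|_F^2&=\iint\kappa_1^2(1+\kappa_0)^{N-2}d\nu_Ud\nu_U,\\
\E\|M_{ii}-M^0(X_i)\|_F^2&\leqslant N^{o(1)}\iint|(1+\kappa_0)^{N-1}-1|\,d\nu_Ud\nu_U .
\end{align*}
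By \eqref{pairs}, the expected squared Frobenius distance from $M$ to the block diagonal matrix with blocks $M^0(X_i)$ is at most $N^{-7}$.

We always have $\|M^0(x)\|\leqslant N^{o(1)}$, and the probability that some $\|X_i\|$ exceeds $\sqrt p+\log N$ is negligible. So let $\|x\|\leqslant\sqrt p+\log N$, and put $\lambda=z_2/D\leqslant2$. Then $r(z)^2\leqslant\exp\{\lambda(\alpha_N+\delta_Nz)\}$, and \eqref{sphere} gives
\[
\int r(u^\top x)^2d\nu\leqslant N^{-\lambda A+\lambda^2D^2/2+o(1)}=N^{-v+o(1)} .
\]
The last equality holds in both cases $z_2=2D$ and $z_2=A/D$. For each unit vector $e$, we have $(u^\top e)^2\leqslant\log^2N/p$ outside a set of negligible $\nu$-measure. With \eqref{w} and $v<2b$, this gives $e^\top M^0(x)e\leqslant N^{-a-v+o(1)}$.

Since $a+v<2$, we conclude that $(\E\|M\|^2)^{1/2}\leqslant N^{-a-v+o(1)}$. The right side of \eqref{tv} is then at most $N^{-\eta/2+o(1)}$, so $d(u)\to0$ for some choice of $u\in U$.\qed

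\subsection{Proof of Theorem \ref{thm2} and the corollaries}\label{a3}

We return to the notation of Section \ref{est}.

\medskip
\noindent{\it Proof of Theorem \ref{thm2}:} \ \emph{Step 1: the one-dimensional problem.} The first term of $Q_k(t)$ vanishes exactly when $l_0(t)$ and $l_1(t)$ are constant, that is, when $t$ is a multiple of $t^0=(1,0,r-\pi_1)$. We have $Q_k(t^0)=\|\Pi_kr\|^2\geqslant\{\E Zr(Z)\}^2>0$ and $\dot\theta(t^0)=\pm1$. Also
\[
\sum_y\pi_y\Var_y\psi\geqslant\{1-\Var\,r(Z)/(\pi_0\pi_1)\}\|\psi\|^2,
\]
and $\Var\,r(Z)<\pi_0\pi_1$. Thus $Q_k$ is bounded, positive definite and coercive on a closed subspace of codimension two, so it is coercive. The Riesz representation theorem gives $t^\ast$, and $\Sigma_k=Q_k(t^\ast)$.

The equation that defines $t^\ast$ reads
\begin{equation}\label{normal}
\sum_y\E_y\{\chi_yl_y(t)\}+\E(\chi\psi)=\dot\theta(t).
\end{equation}
Taking $t=(0,0,\psi)$ yields the pointwise identity
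\begin{equation}\label{pointwise}
\sum_yr_y\chi_y/\pi_y+\chi=g_\theta,\qquad g_\alpha=0,\quad g_\gamma=-(r-\pi_1)/(\pi_0\pi_1).
\end{equation}
In the sum, $\psi^\ast$ has coefficient $\sum_yc_yr_y/\pi_y$, which is bounded away from zero. Solving for $\psi^\ast$ shows that it is smooth, with derivatives of polynomial growth, and that it is bounded when $k=\infty$. In that case \eqref{normal} with $t=t^0$ shows that $\psi^\ast\neq0$, so $\psi^\ast$ is not a polynomial. For this $t^\ast$ we get $Q_k(t^\ast)<Q_\infty(t^\ast)$ for all finite $k$. Hence $\Sigma_k>\Sigma_\infty$.

\emph{Step 2: the upper bound.} Suppose first that $u$ is known. Write a member of $\Omega(R)$ as
\begin{equation}\label{local}
\alpha=\alpha_0+t_1/\sqrt N,\qquad \beta=(\delta+t_2/\sqrt N)u,\qquad dF/dG=1+f/\sqrt N,
\end{equation}
with $|t_1|,|t_2|,|f|\leqslant R$. A Taylor expansion shows that $\sqrt N$ times the bias of \eqref{onestep} is
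\[
t_1e_1+t_2e_2+\E\{f(X)e_0(Z_u)\}+o(1).
\]
Here $e_1$ and $e_2$ are the differences between the two sides of \eqref{normal} at $t=(1,0,0)$ and $(0,1,0)$, and $e_0$ is the difference between the two sides of \eqref{pointwise}. In all three, expectations and centerings are taken under the law of $Z_u$ instead of $Z$. By Condition 3, $e_1$, $e_2$ and $\E|e_0(Z_u)|$ tend to zero. Likewise $N\Var\,\hat\theta\to Q_k(t^\ast)=\Sigma_k$. Rounding the moments to multiples of $N^{-k-1}$ changes $\bar\chi$ by $O_p(p^{k/2}N^{-k-1})=o_p(N^{-1/2})$ and uses $O(p^k\log N)=o(B)$ bits. Since the loss is bounded, the upper bound follows.

Now let $G$ be normal and $u$ unknown. The constants in \eqref{onestep} do not depend on $u$. Populations in $\Omega(R)$ are contiguous to $(\alpha_0,\delta u,G)$, so it suffices to reproduce \eqref{onestep} up to $o_p(N^{-1/2})$ under the latter. Set aside $m=\lceil N^{(3+a)/4}\rceil$ cases and $m$ controls. Let $V$ be the difference of their means, and put $\hat u=V/\|V\|$. Then $u^\top V$ tends in probability to a positive constant, and $\|V\|^2-(u^\top V)^2$ is $2/m$ times a chi-squared variable with $p-1$ degrees of freedom. Therefore $\rho=1-(\hat u^\top u)^2$ is $o_p(1)$, and
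\[
\hat\rho=\frac{2(p-1)}{m\|V\|^2}=\rho+O_p(\sqrt p/m)=\rho+o_p(N^{-1/2}).
\]
Compute \eqref{onestep} from the remaining data with $\hat u$ in place of $u$. Given $V$, the change caused by using $\hat u$ has variance $o_p(1/N)$ and mean
\[
J(\rho)=\sum_y\E_y\chi_y\big(\sqrt{1-\rho}\,Z+\sqrt\rho\,Z'\big),
\]
where $Z'$ is an independent standard normal variable. Integration by parts in $Z'$ shows that $J$ is Lipschitz on $[0,1/2]$. Subtracting $J(\hat\rho\wedge1/2)$ gives the required estimator.

\emph{Step 3: a short summary misses the terms of high degree.} Let $\psi$ be continuous, of polynomial growth, and orthogonal under $N(0,1)$ to all polynomials of degree at most $k$. Define
\begin{gather*}
T_u(\bX)=N^{-1/2}\sum_i\{\psi(u^\top X_i)-\E\psi(Z_u)\},\\
d(u)=\sup_g\big|\E g(S,T_u(\bX))-\E g(S,T_u(\bX'))\big| .
\end{gather*}
The supremum is over measurable $g(s,x)$ that are continuously differentiable in $x$, with $|g|\leqslant1$ and $|\partial_xg|\leqslant1$. We claim that
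\begin{equation}\label{blind}
\I(S)=o\big(\min\{p^{k+1},Np/\log N\}\big)\quad\text{implies}\quad\inf_{u\in U}d(u)\to0 .
\end{equation}

Replacing $\psi$ by $\tilde\psi$ changes $d(u)$ by at most twice the standard deviation of $(\psi-\tilde\psi)(Z_u)$. Smooth, compactly supported functions are dense among those that satisfy the finitely many orthogonality conditions, so we may assume that $\psi$ is such a function. Then $\E\psi^{(j)}(Z)=0$ for $j\leqslant k$. At a further cost of $o(1)$, we replace $\psi$ in $T_u$ by the function $\psi_u$ of Lemma \ref{match}.

Draw $p^k$ independent, uniformly distributed orthonormal bases of $\mathbb R^p$. The sum of $(u^\top u')^{2k+2}$ over all pairs of these $p^{k+1}$ vectors has expectation at most $Cp^{k+1}$, and the expected fraction of the vectors that lie in $U$ is $\nu(U)$. Markov's inequality therefore provides $u_1,\ldots,u_m\in U$ with
\[
p^{k+1}/C\leqslant m\leqslant p^{k+1},\qquad \Big\|\sum_ju_ju_j^\top\Big\|\leqslant p^k,\qquad \sum_{j,l}(u_j^\top u_l)^{2k+2}\leqslant Cm .
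\]
Put $T=(T_{u_1},\ldots,T_{u_m})^\top$. Its Jacobian satisfies $\nabla T\,\nabla T^\top=N^{-1}\sum_iK_i$, where $K_i$ has entries $\psi_{u_j}'(u_j^\top X_i)\psi_{u_l}'(u_l^\top X_i)u_j^\top u_l$. The $K_i$ are independent and positive semidefinite, with $\|K_i\|\leqslant Cp^k$. Their mean $\bar K$ has entries $\kappa_1(u_j,u_l)$. Lemma \ref{match} gives $\E TT^\top\preceq L^2\bar K$ and
\[
\|\bar K\|_F^2\leqslant C\sum_{j,l}\kappa_{k+1}(u_j,u_l)^2\leqslant Cm .
\]

Fix $\lambda>0$, and let $W$ project onto the eigenspaces of $\bar K$ with eigenvalues at most $\lambda$. Then $\E\|T-WT\|^2\leqslant L^2\|\bar K\|_F^2/\lambda\leqslant Cm/\lambda$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $m\times m$ matrices $H_i$ with $\|H_i\|\leqslant c$ satisfy $\E\|\sum H_i\|\leqslant2\|\sum\E H_i\|+c\log m$. Hence
\[
\E\|W\nabla T\|^2\leqslant2\lambda+Cp^k(\log N)/N .
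\]
Given admissible $g_1,\ldots,g_m$, apply Lemma \ref{info} to $\Psi_s=m^{-1}\sum_jg_j(s,(WT)_j)$ with $\Gamma=m^{-1/2}\|W\nabla T\|$. Taking the supremum over the $g_j$, we obtain
\[
\frac1m\sum_jd(u_j)\leqslant\frac{C}{\sqrt\lambda}+C\Big\{\I(S)\Big(\frac{\lambda}{p^{k+1}}+\frac{\log N}{Np}\Big)\Big\}^{1/2}.
\]
Letting $N\to\infty$ and then $\lambda\to\infty$ proves \eqref{blind}.

\emph{Step 4: the lower bound.} Take any sequence of summaries of size at most $B$, and append the rounded moments of order at most $k$. This can only help the analyst, and the size of the enlarged summary $S$ is at most $B+o(B)$.

Fix $t=(t_1,t_2,\psi)\neq0$ with $\psi$ bounded and continuous. Apply \eqref{blind} to $\psi-\Pi_k\psi$, and choose $u\in U$ with $d(u)\to0$. Let $T^-$ and $T^+$ be the statistics $T_u$ formed from $\Pi_k\psi$ and $\psi-\Pi_k\psi$. They are asymptotically normal, and $T^-$ is within $o_p(1)$ of a function of $S$.

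For $\tau\in\mathbb R$, consider the population \eqref{local} with $\tau t_1$, $\tau t_2$ and $f=\tau\{\psi(Z_u)-\E\psi(Z_u)\}$. The likelihood ratio of $\bX$ with respect to $\tau=0$ has a bounded second moment and equals
\[
\ell=\exp\{\tau T^-+\tau T^+-\tau^2\|\psi\|^2/2+o_p(1)\}.
\]
The likelihood ratio of $S$ is $\E(\ell\mid S)$. Replacing $\ell$ by $c\ell/(c+\ell)$ costs at most $\E\ell^2/c$ in $L^1$. Up to $o(1)$ in $L^1$, the replacement is a bounded function of $(S,T^+)$ with a bounded derivative in $T^+$. Since $d(u)\to0$, and $g$ may include an arbitrary sign depending on $S$, its conditional mean given $S$ changes by $o(1)$ in $L^1$ when $T^+$ is replaced by an independent copy. Letting $N\to\infty$ and then $c\to\infty$ gives
\[
\E(\ell\mid S)=\exp\{\tau T^--\tau^2\|\Pi_k\psi\|^2/2\}+o_p(1).
\]

The internal data are independent of $S$. A Taylor expansion shows that they are locally asymptotically normal with information $\sum_yc_y\Var_y\,l_y(t)$. The analyst's experiment is therefore locally asymptotically normal with information $Q_k(t)$, and $\sqrt N(\theta-\theta_u)\to\tau\dot\theta(t)$. These populations lie in $\Omega(R)$ for $|\tau|\leqslant R/C$.

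By the H\'ajek--Le Cam theorem (Le Cam \& Yang, 2000, Chapter 6), the lower limit of the minimax risk is at least the minimax risk for estimating $\tau\dot\theta(t)$ from one $N(\tau,1/Q_k(t))$ observation, with $|\tau|\leqslant R/C$ and the same loss. This tends to $\dot\theta(t)^2/Q_k(t)$ as $R\to\infty$. The admissible $t$ are dense, so their supremum is $\Sigma_k$. For the individual-level data the same argument applies to $\ell$ itself and gives $\Sigma_\infty$.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor1}:} \ Choose $v<1$ with $v>\max(b,1-a)$ and $a+v>(1+a)(1-\eta)$. Then $b<v<2b$, and parts (ii) and (iii) of Theorem \ref{thm1} give the first statement. For $k=\lceil1/a\rceil$ we have $ka<1+a\leqslant(k+1)a$. Theorem \ref{thm2} therefore applies to $B=N^c$ for every $c$ slightly below $1+a$, which gives the second.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor2}:} \ The lower bounds follow from \eqref{priv}. In the first statement $a+v>1$ whenever $b>1/2$. In the second, $B=\varepsilon N$ satisfies the conditions of Theorem \ref{thm2}.

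For the upper bounds, take $k=1$ in the first statement. Replace each record of norm above $2\sqrt p$ by zero, which has no effect outside an event of negligible probability. Changing one record then moves the tensors $N^{-1}\sum_iX_i^{\otimes j}$, $j\leqslant k$, by at most $Cp^{k/2}/N$ in Euclidean norm. Adding independent normal noise of variance $C^2p^k/(2\varepsilon N^2)$ to each entry makes them $\varepsilon$-private (Bun \& Steinke, 2016). The noise in the contraction with $\hat u^{\otimes j}$ has the same variance, which is $o(1/N)$. The estimators keep their limiting behaviour.\qed

\medskip
\noindent{\it Proof of \eqref{poisson}:} \ We have $1/\Sigma_k=\min\{Q_k(t):\dot\theta(t)=1\}\leqslant\|\Pi_kr\|^2$. As $c_0,c_1\to\infty$ the minimizers stay bounded. Any weak limit has constant $l_0$ and $l_1$, so it equals $\pm t^0$. Weak lower semicontinuity gives $1/\Sigma_k\to\|\Pi_kr\|^2$. As $\alpha_0\to-\infty$, the function $e^{-\alpha_0}r(z)$ converges in $L^2$ to $e^{\delta z}$, whose squared Hermite coefficients are $e^{\delta^2}\delta^{2j}/j!$.\qed

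\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. \& Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. {\it Proc.\ STOC}.

Bun, M. \& Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. {\it Proc.\ TCC}.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm.\ Math.\ Phys.} 214.

Chatterjee, N., Chen, Y.-H., Maas, P. \& Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it J.\ Amer.\ Statist.\ Assoc.} 111.

Diaconis, P. \& Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Ann.\ Statist.} 12.

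Diakonikolas, I., Kane, D. M. \& Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc.\ FOCS}.

Donoho, D. \& Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann.\ Statist.} 32.

Dudeja, R. \& Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Ghorbani, B., Mei, S., Misiakiewicz, T. \& Montanari, A. (2021). Linearized two-layers neural networks in high dimension. {\it Ann.\ Statist.} 49.

Hu, L., Jayant, A., Li, P., Okoroafor, P. \& Shetty, A. (2026). Communication complexity of universal features. arXiv:2610.27402.

Hu, W., Wang, R., Li, W. \& Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Huang, M.-Y., Qin, J. \& Huang, C.-Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.

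Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math.\ Methods Statist.} 6.

Le Cam, L. \& Yang, G. L. (2000). {\it Asymptotics in Statistics}, 2nd ed. Springer.

Liberty, E., Mitzenmacher, M., Thaler, J. \& Ullman, J. (2016). Space lower bounds for itemset frequency sketches. {\it Proc.\ PODS}.

Lin, D. Y. \& Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. {\it Biometrika} 97.

Otto, F. \& Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. {\it J.\ Funct.\ Anal.} 173.

Pensia, A., Gupta, D., Verchand, K. A., Sharan, V. \& Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Prentice, R. L. \& Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} 66.

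Qin, J. (2000). Combining parametric and empirical likelihoods. {\it Biometrika} 87.

Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Rogan, W. J. \& Gladen, B. (1978). Estimating prevalence from the results of a screening test. {\it Amer.\ J.\ Epidemiol.} 107.

Shi, H., Liu, X., Zheng, M. \& Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. {\it Found.\ Trends Mach.\ Learn.} 8.

Xu, A. \& Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. {\it Proc.\ NeurIPS}.

Zhang, H., Deng, L., Schiffman, M., Qin, J. \& Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika} 107.
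\par}

\end{document}
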